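# Two Penalties Enforce One Constraint: The Limit of Penalized Decentralized Bilevel Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decentralized bilevel program has two consensus constraints, one at each level. Nazari, Mousavi, Tarzanagh and Michailidis replace them by quadratic penalties with weights $1/\alpha$ and $1/\beta$ and apply a decentralized alternating gradient method (DAGM). This paper asks what the penalized problem converges to as $\alpha,\beta\to0$ when solutions are not isolated. The basic example is representation learning, where a hidden unit can be rescaled without changing the model. There the limit is a different problem, in which each unit obeys only *one* of the two constraints. With heterogeneous data, the penalized problem has no local minimizer near a true solution. DAGM with exact hyper-gradients, started at a true solution, reaches a disagreement that does not vanish with $\alpha$ and $\beta$. A sharp threshold on $\alpha/\beta$ decides which constraint fails. In a class containing rank-one regression, the method ends up solving the problem *without* inner consensus, to accuracy $O(\alpha\beta)$. We also find the exact amount of weight decay that restores stability, and we treat inner problems with many minimizers.

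## 1 Introduction

Bilevel programming is a standard model for hyper-parameter tuning and representation learning. In the latter, the outer variable is a feature map and the inner variable is a linear head. When the data are spread over a network, each agent keeps a copy of both variables, and the copies must agree.

The approach of [1] moves both agreement constraints into the objectives. Its guarantees assume global smoothness and strong convexity constants, and its experiments include a two-layer network whose layers are the two levels. Networks with ReLU or linear units have a symmetry that those assumptions exclude. A unit's incoming weights can be multiplied by $t$ and its outgoing weights divided by $t$. The losses do not change, but the penalties do. The outer player therefore controls the penalty imposed on the inner player.

This paper determines how that control is used. The contributions are as follows.

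- **The Limit Problem.** The penalized optimal value depends only on $\alpha\beta$. It converges to the value of a partially personalized problem (Theorem 1).
- **Instability and a Sharp Threshold.** Stationary points near a true solution are strict saddles (Theorem 2). DAGM leaves the true solution, and an explicit threshold determines the level at which consensus is lost (Theorem 3).
- **Long-Run Behavior.** When the inner constraint fails and both levels use the same loss, the heads approach the agents' private optima. The bound on the distance *improves* as the penalties get stronger (Theorem 4).
- **A Repair.** Weight decay restores stability above explicit thresholds and fails below them (Theorem 5).
- **Many Inner Minimizers.** The penalty selects the inner minimizer of greatest heterogeneity. If the inner model has its own rescaling symmetry, heterogeneous fixed points of the inner loop are saddles in an explicit range of step sizes (Theorem 6).

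**Organization:** Section 2 reviews earlier work. Sections 3 and 4 rewrite the problem and the algorithm in scale-free coordinates. Section 5 states the results, Section 6 gives examples, and Section 7 concludes. Proofs are in the supplement.

**Notation.** Bold letters stack the copies of the $n$ agents. The mean of $\mathbf x$ is $\bar x$, and $\mathbf 1x$ is the stack of $n$ copies of $x$. Matrices of size $n\times n$ act on the agent index, and $J$ is the averaging matrix. Vector norms are Euclidean. A *strict saddle* is a stationary point whose Hessian has a negative eigenvalue. Positive constants $c,C$ may change from line to line and never depend on $\alpha,\beta$.

## 2 Related Work

**Consensus Penalties.** Classical penalty theory approximates *compact* isolated sets of local solutions [2]. For smooth strongly convex losses, decentralized gradient descent has a bias proportional to its step size [3], and [4] gives a first-order expansion of it. For coercive nonconvex losses, the disagreement vanishes with the step size [5], and the iterates approach second-order stationary points [6]. Rescaling orbits are not compact, and we show that the conclusions of this theory then fail.

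The closest work is [7], on matrix factorization with one private factor and one penalized factor. There an invariance identity forces exact consensus. We find the opposite outcome when both factors are penalized.

**Non-Unique Inner Solutions.** Stability of optimistic bilevel problems under approximation is studied in [8]. Recent methods handle manifolds of inner minimizers [9] and nonconvex inner problems over networks [10]. To our knowledge, the limit of the doubly penalized problem has not been identified in any non-unique setting. Theorem 6(a) uses the standard selection argument of [11].

**Symmetry and Personalization.** Identities obtained by differentiating a rescaling symmetry are well known [12–14], and we use them throughout. Gradient noise drives SGD along such a symmetry to a stable equilibrium [15]. The drift found here has the opposite sign. The extreme cases of our limit problem are the personalization schemes with a shared representation [16] and with a shared head [17]. In a similar spirit, [18] shows that local updates make FedAvg learn a shared representation.

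## 3 Penalized Bilevel Optimization with a Rescaling Symmetry

The original problem is
$$V^*=\inf_x\ \Phi(x):=\sum_i f_i(x,y^*(x)),\qquad y^*(x)=\arg\min_y\sum_i g_i(x,y).\tag{1}$$

**Assumption A (Mixing matrix).** $W$ is symmetric and doubly stochastic, and $\sigma:=\|W-J\|<1$.

Let $L=I-W$, let $\lambda$ be its smallest positive eigenvalue, and put $\|\mathbf z\|_\dagger^2=\mathbf z^\top L^\dagger\mathbf z$. Write $\mathbf f(\mathbf x,\mathbf y)=\sum_if_i(x_i,y_i)$, and define $\mathbf g$ likewise. The penalized problem of [1] is
$$\begin{aligned}V(\alpha,\beta)&=\inf_{\mathbf x}\ F(\mathbf x):=\tfrac1{2\alpha}\mathbf x^\top L\mathbf x+\mathbf f(\mathbf x,\check{\mathbf y}(\mathbf x)),\\ \check{\mathbf y}(\mathbf x)&=\arg\min_{\mathbf y}\ \tfrac1{2\beta}\mathbf y^\top L\mathbf y+\mathbf g(\mathbf x,\mathbf y).\end{aligned}\tag{2}$$

**Assumption B (Rescaling).** The variables split into $m$ *units*, $x=(x^1,\dots,x^m)$ and $y=(y^1,\dots,y^m)$. Each $f_i$ and $g_i$ is continuous and is unchanged by $(x^r,y^r)\mapsto(tx^r,y^r/t)$, for every $r$ and $t>0$.

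Assumption A holds throughout, and Assumption B holds up to and including Theorem 5. Under Assumption B, the infima in (1) and (2) are over points with every $x^r\neq0$ and every $\mathbf x^r\ne0$, respectively. Let $\mathcal S=\{x:\|x^r\|=1\text{ for all }r\}$.

A point $x$ with nonzero blocks is *regular* if it has a neighborhood $\mathcal U$ with two properties. First, all $f_i,g_i$ are $C^3$ on $\mathcal U\times\mathbb R^{d_2}$. Second, all $g_i(x',\cdot)$ are strongly convex, uniformly in $x'\in\mathcal U$.

**Example 1.** A two-layer network predicts $\sum_ry^r\max\{0,\langle x^r,z\rangle\}$ on input $z$. Let $f_i$ be a validation loss. Let $g_i$ be a training loss plus the path regularizer $\frac\mu2\sum_r\|x^r\|^2\|y^r\|^2$ of [12]. For smooth convex losses and $\mu>0$, every point with no vanishing pre-activation is regular. For squared loss one may take $\mu=0$ if the local feature matrices have full column rank.

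**Example 2.** Rank-one regression has $m=1$ and $f_i=g_i=\frac12\|xy^\top-\Theta_i\|_F^2$. Every $x\ne0$ is regular.

### 3.1 A Normalized Formulation and its Properties

Give each unit its own inner penalty parameter $b_r\in[0,\infty]$, and define
$$\mathbf y(\mathbf u,b)=\arg\min_{\mathbf y}\ \mathbf g(\mathbf u,\mathbf y)+\sum_r\frac{\mathbf y^{r\top}L\mathbf y^r}{2b_r},\qquad\Psi(\mathbf u,b)=\mathbf f(\mathbf u,\mathbf y(\mathbf u,b)).$$
Here $b_r=0$ means the constraint $L\mathbf y^r=0$, and $b_r=\infty$ means no penalty. In particular, $\Phi(x)=\Psi(\mathbf 1x,0)$.

**Lemma 1.** *Let $\mathbf x^r=t_r\mathbf u^r$ with $t_r>0$, and put $b_r=\beta t_r^2$. If the inner minimizer is unique, then $t_r\check{\mathbf y}^r(\mathbf x)=\mathbf y^r(\mathbf u,b)$ and*
$$F(\mathbf x)=\frac1{2\alpha\beta}\sum_rb_r\,\mathbf u^{r\top}L\mathbf u^r+\Psi(\mathbf u,b).\tag{3}$$

The parameters $b_r$ have become decision variables. Problem (1) requires $b_r=0$ *and* $L\mathbf u^r=0$, but (3) penalizes only their product.

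Next we measure heterogeneity at a regular point $x$. With all derivatives taken at $(x,y^*(x))$, put $v=(\sum_i\nabla_y^2g_i)^{-1}\sum_i\nabla_yf_i$ and
$$s_i=\nabla_yg_i,\qquad p_i=\nabla_yf_i-\nabla^2_yg_i\,v,\qquad q_i=\nabla_xf_i-\nabla^2_{xy}g_i\,v.$$
The outer and inner heterogeneities of unit $r$ are
$$H_r^x=\tfrac12\|\mathbf q^r\|_\dagger^2,\qquad H_r^y=\langle\mathbf p^r,L^\dagger\mathbf s^r\rangle.$$
If $f_i=g_i$, then $H^y_r=\|\mathbf s^r\|_\dagger^2$. In that case all $H_r^y$ vanish only if the common head is optimal for every agent separately.

**Lemma 2.** *The maps $\mathbf y(\mathbf u,b)$ and $\Psi$ are $C^2$ where all $u_i$ are regular and $b\in[0,\infty)^m$. On this set,*
$$\langle\mathbf u^r,\nabla_{\mathbf u^r}\Psi\rangle=2b_r\,\partial_{b_r}\Psi.\tag{4}$$
*At $(\mathbf 1x,0)$, we have $\nabla_{\mathbf u}\Psi=\mathbf q$ and $\partial_{b_r}\Psi=-H_r^y$.*

## 4 DAGM in Normalized Coordinates

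DAGM takes steps of size $\alpha$ along an estimate of $-\nabla F$. To isolate the effect of the penalties, we study *exact DAGM*,
$$\mathbf x_{k+1}=\mathbf x_k-\alpha\nabla F(\mathbf x_k),$$
in which the inner problem and the inverse Hessian-gradient product are computed without error. For a given iterate, define
$$t_r=\|\bar x^r\|,\quad a_r=\frac\alpha{t_r^2},\quad b_r=\beta t_r^2,\quad\mathbf u^r=\frac{\mathbf x^r}{t_r}=\mathbf 1\bar u^r+a_r\mathbf w^r.\tag{5}$$
Then $\bar u\in\mathcal S$ and $\bar w=0$. The effective penalty parameters satisfy $a_rb_r=\alpha\beta$. Let $\mathbf d=\nabla_{\mathbf u}\Psi(\mathbf u,b)$, mark the next iterate by $+$, and put $\kappa_r=t_r^+/t_r$.

**Lemma 3.** *Suppose all points within distance $\rho_0$ of $\mathbf 1\bar u$ have regular components, and the gradient and Hessian of $\Psi(\cdot,b)$ have norm at most $Q$ there. There is $\delta_0=\delta_0(Q,\rho_0,\sigma,m)>0$ such that, if $a_r\le\delta_0$ and $\|\mathbf w^r\|\le2Q/(1-\sigma)$ for all $r$, then*
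$$\kappa_r^2=1+\frac{2a_r}n\Big(a_r\langle\mathbf w^r,\mathbf d^r\rangle-2b_r\partial_{b_r}\Psi\Big)+a_r^2\|\bar d^r\|^2,\tag{6}$$
$$\mathbf w^{r+}=\kappa_r\big(W\mathbf w^r-(I-J)\mathbf d^r\big).\tag{7}$$
*Moreover, $|\kappa_r-1|\le Qa_r\le\frac14$, the bound on $\mathbf w^r$ also holds for $\mathbf w^{r+}$, and*
$$F(\mathbf x^+)\le F(\mathbf x)-\tfrac{1-\sigma}4\,\alpha\|\nabla F(\mathbf x)\|^2.\tag{8}$$

## 5 Convergence Analysis

We first identify the limit of the optimal value, then study stationary points and trajectories. Define the compact set
$$\mathcal Z=\big\{(\mathbf u,b):\ \text{for each }r,\ \|\mathbf u^r\|=1,\ b_r\in[0,\infty],\ \text{and }(b_r=0\ \text{ or }\ L\mathbf u^r=0)\big\}.$$

**Theorem 1 (Limit Problem).** *Suppose the $f_i$ are bounded below. Suppose also that, for some $\mu>0$, each $g_i(x,y)-\frac\mu2\sum_r\|x^r\|^2\|y^r\|^2$ is convex in $y$. Let $V_\circ=\min_{\mathcal Z}\Psi$. Then $V(\alpha,\beta)$ depends only on $\alpha\beta$, and*
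$$V(\alpha,\beta)\le V_\circ\quad\text{for all }\alpha,\beta>0,\qquad\lim_{\alpha\beta\to0}V(\alpha,\beta)=V_\circ.$$
*If (1) has a regular global solution with $\mathbf q\ne0$, then $V_\circ<V^*$.*

In the limit, each unit has one of two forms. It has shared outgoing weights and private incoming weights, or it has shared incoming weights and an inner penalty chosen by the outer player. No schedule for $(\alpha,\beta)$ closes the gap $V^*-V_\circ$.

One might still hope for a *local* minimizer near the true solution. The next result excludes this.

**Theorem 2 (Instability).** *Let $x^\circ$ be regular, with $H_r^y(x^\circ)\ne0$ for some $r$. There are a neighborhood of $\mathbf 1x^\circ$ and a constant $c$ such that, for all $\alpha,\beta\le c$, every stationary point of $F$ in that neighborhood is a strict saddle.*

Call $x^*\in\mathcal S$ a *strict solution* if it is regular and is a strict local minimizer of $\Phi$ on $\mathcal S$. In Theorems 3 and 5, heterogeneities are evaluated at $x^*$.

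**Theorem 3 (Which Constraint Fails).** *Let $x^*$ be a strict solution and let $0<\eta\le\min_rH_r^x$. There are $c,C$ with the following property. Suppose $\alpha,\beta\le c$ and*
$$|\alpha H_r^x-\beta H_r^y|\ge\eta(\alpha+\beta)\quad\text{for all }r.$$
*Start exact DAGM at $\mathbf 1x^*$. Then at some iteration*
$$K\le\frac{C\log(1/(\alpha\beta))}{\alpha(\alpha+\beta)},$$
*there is a unit $r$ for which one of the following holds:*

1. *$\alpha H_r^x>\beta H_r^y$, and outer consensus fails: $\|L\mathbf x^r\|/\|\bar x^r\|\ge c$.*
2. *$\alpha H_r^x<\beta H_r^y$, and inner consensus fails: $\|\bar x^r\|\,\|L\check{\mathbf y}^r\|\ge c$.*

Both measures of disagreement are invariant under rescaling. Smaller parameters delay the failure, but the lower bound $c$ on its size stays fixed. The cause is not an oversized step, since $F$ never increases along the way.

We now follow the second case for all time. Define the private heads and the personalized objective by
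$$y_i^{\rm loc}(x)=\arg\min_yg_i(x,y),\qquad\Phi_{\rm pers}(x)=\sum_i\min_yg_i(x,y).$$

**Theorem 4 (Long-Run Behavior).** *Let $m=1$ and $f_i=g_i$. Suppose every $x\neq0$ is regular and that at no such $x$ do all $y_i^{\rm loc}(x)$ coincide. There are $c,C$ such that, if $\beta\le c$ and $\alpha\le c\beta$, exact DAGM started at any $\mathbf 1x_0$ with $\|x_0\|=1$ satisfies*
$$\limsup_{k\to\infty}\ \|\bar x_k\|\max_i\big\|\check y_i(\mathbf x_k)-y_i^{\rm loc}(x_{i,k})\big\|\le C\alpha\beta,$$
$$\liminf_{k\to\infty}\big\|\nabla\Phi_{\rm pers}(\bar x_k/\|\bar x_k\|)\big\|\le C\alpha\beta.$$
*This remains true if a ridge term $\frac\mu2\|y_i\|^2$ with $0\le\mu\le1/\beta$ is added to each inner objective in (2). Without the ridge term, it also holds for the trajectory in case 2 of Theorem 3 when $\alpha,\beta$ are small enough.*

Thus stronger penalties give a more accurate solution of the problem that has no inner consensus. Along these trajectories the inner curvature eventually exceeds $1/\beta$, so an implementation would need a smaller inner step than the one in [1].

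For a repair, add weight decay to the outer objective:
$$F_\omega=F+\tfrac{\omega_x}2\|\mathbf x\|^2+\tfrac{\omega_y}2\|\check{\mathbf y}(\mathbf x)\|^2.$$

**Theorem 5 (Weight Decay).** *Let $x^*$ be a strict solution and $y^*=y^*(x^*)$. Fix $\alpha,\beta>0$ and $\omega_x,\omega_y\geq0$, and put*
$$M_r=\tfrac n2\omega_x-\beta H_r^y,\qquad N_r=\tfrac n2\omega_y\|y^{*r}\|^2-\alpha H_r^x.$$
*Consider $F_\omega$ with parameters $\varepsilon(\alpha,\beta,\omega_x,\omega_y)$ as $\varepsilon\to0$.*

1. *If all $M_r,N_r>0$, then $F_\omega$ has local minimizers converging to the rescaling of $\mathbf 1x^*$ by $t_r=(N_r/M_r)^{1/4}$.*
2. *If some $M_r<0$ or $N_r<0$, then no sequence of local minimizers converges to any rescaling of $\mathbf 1x^*$.*

The requirements are crossed. The decay on $x$ must dominate the *inner* parameter $\beta$, and the decay on $y$ must dominate the *outer* parameter $\alpha$. When both heterogeneities are positive, neither decay is enough alone.

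### 5.1 Inner Problems with Many Minimizers

We now drop Assumption B and inner convexity. Fix the outer variable, and write $h=\mathbf g(\mathbf x,\cdot)$ and $G=h+\frac1{2\beta}\mathbf y^\top L\mathbf y$.

**Theorem 6 (Inner Selection).**

*(a) Let $h$ be $C^2$. Every limit of global minimizers of $G$ as $\beta\to0$ has the form $\mathbf 1y$, where $y$ maximizes $\|\nabla h(\mathbf 1y)\|_\dagger$ among the minimizers of $y\mapsto h(\mathbf 1y)$.*

*(b) Let $T$ be a symmetric matrix, and suppose $h$ is unchanged when all $y_i$ are replaced by $e^{\tau T}y_i$, for every $\tau\in\mathbb R$. Let $\mathbf y$ be a stationary point of $G$ near which $h$ is $C^2$, with $T\nabla h(\mathbf y)\ne0$. If*
$$\beta\,\nabla^2h(\mathbf y)\prec\lambda I,$$
*then $\mathbf y$ is a strict saddle. If $W=J$, then for every $\beta>0$ the Jacobian of the inner update $\mathbf y\mapsto W\mathbf y-\beta\nabla h(\mathbf y)$ has spectral radius at least one at $\mathbf y$.*

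The rule in (a) depends on the network and ignores the $f_i$, so it is neither optimistic nor pessimistic. Part (b) covers matrix factorization and two-layer ReLU networks, with $T=\operatorname{diag}(I,-I)$. There the condition $T\nabla h\ne0$ says only that the agents disagree.

The proof of (b) does not use separability of $h$. It therefore also applies to $F$, with $\alpha$ in place of $\beta$, when the feature map has a rescaling symmetry of its own.

## 6 Examples in Closed Form

**Rank-one regression.** In Example 2, let $E_0=\frac12\sum_i\|\Theta_i\|_F^2$. Then $V^*=E_0-\frac n2\|\bar\Theta\|_{\rm op}^2$, whereas
$$V_\circ=E_0-\tfrac12\max\Big\{\Big\|\sum_i\Theta_i\Theta_i^\top\Big\|_{\rm op},\ \Big\|\sum_i\Theta_i^\top\Theta_i\Big\|_{\rm op}\Big\}.$$
For two agents with $\Theta_{1,2}=\operatorname{diag}(1\pm\frac12,\pm2)$, these values are $4.25$ and $1.25$. The true feature direction is $e_1$. The limit problem selects $e_2$, which *maximizes* $\Phi$.

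For scalar $\Theta_i$, not all equal and with $\bar\Theta\neq0$, the threshold of Theorem 3 is $\alpha\bar\Theta^2=2\beta$ on every network.

**A factorized inner model.** Let $y=(y',y'')\in\mathbb R^2$ and $f_i=g_i=\frac12(y'y''-\theta_i)^2$. The optimistic and pessimistic values both equal $\frac12\sum_i(\theta_i-\bar\theta)^2$. Taking $y_i=(t,\theta_i/t)$ with $t\to\infty$ shows that $\inf G=0$ for every $\beta$. Hence every minimizing sequence fits each agent separately, and its outer value tends to zero.

**Bounded constants.** Theorems 1–5 concern models outside the global assumptions of [1], but a gap can also occur within them. Take $n=2$, $g_{1,2}=\frac12y^2\mp xy$ and $f_{1,2}=\sqrt{1+(y\mp1)^2}$. Then $y^*\equiv0$ and $V^*=2\sqrt2$. The choice $x_1=x_2=1+\lambda/\beta$ gives $\check{\mathbf y}=(1,-1)$, so $V(\alpha,\beta)=2$ for all $\alpha,\beta$.

## 7 Conclusion

Under a rescaling symmetry, the two consensus penalties act as a single penalty on a product, and so they enforce only one constraint per unit. We identified the resulting limit problem, the threshold that decides which constraint is lost, and the weight decay that stabilizes the true solution. The trajectory results assume exact hyper-gradients, and Theorem 4 treats a single scale. Truncated inner loops and the long-run interaction of several units remain open.

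---

# Supplementary Material

## S1 Proofs of the Main Theorems

We need one more lemma. All lemmas are proved in Section S2.

**Lemma 4.** *Under the hypotheses of Theorem 1, $\Psi(\mathbf u,b)$ is well defined whenever all $\mathbf u^r\ne0$ and $b$ is finite. It is also well defined near $\mathcal Z$ and continuous at every point of $\mathcal Z$.*

### S1.1 Proof of Theorem 1

Apply Lemma 1 with $t_r=\|\mathbf x^r\|$. Then $V(\alpha,\beta)$ is the infimum of (3) over $\|\mathbf u^r\|=1$ and $b\in(0,\infty)^m$. This depends only on $\alpha\beta$.

Given $(\mathbf u,b)\in\mathcal Z$, approach $b$ by vectors in $(0,\infty)^m$. The penalty in (3) tends to zero, so Lemma 4 gives $V(\alpha,\beta)\le\Psi(\mathbf u,b)$.

Conversely, let $\alpha\beta\to0$ and take points whose values are within $o(1)$ of $V(\alpha,\beta)$. Since $V\le V_\circ$ and $\Psi$ is bounded below, $b_r\mathbf u^{r\top}L\mathbf u^r=O(\alpha\beta)$. Every cluster point, with $b\in[0,\infty]^m$, therefore lies in $\mathcal Z$. Lemma 4 gives $\liminf V\ge V_\circ$.

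Finally, $\Psi(\cdot,0)$ is invariant under rescaling, so $V_\circ\le\inf_{\mathbf u}\Psi(\mathbf u,0)$. If $\mathbf q\ne0$ at a regular global solution, this infimum is below $V^*$ by Lemma 2. $\square$

### S1.2 Proof of Theorem 2

By Lemma 2, we can choose the neighborhood and $c$ so that $|\partial_{b_r}\Psi|$ is bounded away from zero and the second derivatives of $\Psi$ are bounded.

Let $\mathbf x$ be a stationary point in this neighborhood. Write $\mathbf x^r=\mathbf 1\bar x^r+\xi$ and $E=\xi^\top L\xi/(2\alpha)$. Replace block $r$ by $e^{\tau/2}(\mathbf 1\bar x^r+\theta\xi)$ and keep the other blocks fixed. By Lemma 1,
$$F=\text{const}+e^\tau\theta^2E+\psi(\theta,\beta e^\tau).$$
Here $\psi(\theta,b_r)$ is $\Psi$ with block $r$ equal to $\mathbf 1\bar x^r+\theta\xi$ and all other inner parameters equal to $\beta$. Stationarity at $(\tau,\theta)=(0,1)$ gives
$$\beta\psi_b=-E,\qquad\psi_\theta=-2E.$$
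The first identity implies $\beta\le CE$, so $E>0$. Also $\|\xi\|^2\le2\alpha E/\lambda$.

Along the curve $\theta=e^{-\tau}$, the second derivative of $F$ at $\tau=0$ is
$$E+\psi_\theta+\beta\psi_b+\psi_{\theta\theta}-2\beta\psi_{\theta b}+\beta^2\psi_{bb}\le-2E+C(\|\xi\|^2+\beta^2).$$
The right side is at most $-E(2-C(\alpha+\beta))$, which is negative for small $\alpha,\beta$. At a stationary point, this derivative equals the Hessian form on the tangent vector of the curve. $\square$

### S1.3 Proof of Theorem 3

Fix $\rho_0$ such that the closed ball of radius $2\rho_0$ about $x^*$ is regular, and $x^*$ is the only minimizer of $\Phi$ on the part of $\mathcal S$ in that ball. By Lemma 2, Lemma 3 applies with a single $Q$ whenever $\|\bar u-x^*\|\le\rho_0$ and $b\in[0,1]^m$.

We will choose $\rho\le\rho_0$ and an integer $k_0$, then $\delta\le\min\{\rho,\delta_0,\frac12\}$, and finally the bound on $\alpha,\beta$. Constants in $O(\cdot)$ do not depend on these choices. Let $K$ be the first iteration at which $\max_r\max\{a_r,b_r\}\ge\delta$ or $\|\bar u-x^*\|>\rho/2$.

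*Step 1: the direction stays near $x^*$.* Initially $\mathbf w=0$, so by induction Lemma 3 applies for all $k<K$. One step moves $\bar u$ by $O(\delta)$. For small $\delta$ and all $k\le K$, it follows that
$$\mathbf w=O(1),\qquad a_r,b_r\le2\delta,\qquad\|\bar u-x^*\|\le\rho.$$
By (3) and (8),
$$\Phi(\bar u)\le F(\mathbf x_k)+O(\delta)\le F(\mathbf x_0)+O(\delta)=\Phi(x^*)+O(\delta).$$
For small $\delta$, strict minimality forces $\|\bar u-x^*\|\le\rho/2$. Hence only the first stopping condition can occur.

*Step 2: the drift of the scales.* For $k\le K$, Lemma 2 gives $\mathbf d=\mathbf q+O(\rho)$ and $\partial_{b_r}\Psi=-H_r^y+O(\rho)$. Since $\Phi$ is invariant under rescaling, $\sum_iq_i=\nabla\Phi(x^*)=0$.

By (7), the mean-zero vector $\mathbf e=\mathbf w+L^\dagger\mathbf q$ satisfies $\mathbf e^+=W\mathbf e+O(\rho)$. Therefore
$$\mathbf w=-L^\dagger\mathbf q+O(\rho+\sigma^k).\tag{9}$$
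Substituting into (6) yields
$$\kappa_r^2-1=\frac{4a_r(a_r+b_r)}n\big(\chi_r+O(\rho+\sigma^k)\big),\qquad\chi_r=\frac{b_rH_r^y-a_rH_r^x}{a_r+b_r}.$$
Choose $\rho$ and $k_0$ so that the error term is at most $\eta/4$ in absolute value for $k\ge k_0$.

*Step 3: the drift keeps its sign.* The number $\chi_r$ is a convex combination of $H_r^y$ and $-H_r^x$, and the weight on $H_r^y$ increases with $t_r$. It is Lipschitz in $\log t_r$, uniformly in $\alpha,\beta$. Initially $|\chi_r|\ge\eta$.

The first $k_0$ steps change $\log t_r$ by $O(k_0\alpha)$. For small $\alpha,\beta$ we thus have $K>k_0$. At step $k_0$, we also have $t_r^2\in[\frac12,2]$ and $|\chi_r|\ge\eta/2$, with the initial sign.

If $\chi_r\ge\eta/2$, then $t_r$ increases and $\chi_r$ moves toward $H_r^y\ge\eta$. If $\chi_r\le-\eta/2$, then $t_r$ decreases and $\chi_r$ moves toward $-H_r^x\le-\eta$. Each $t_r$ is therefore monotone between $k_0$ and $K$, with
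$$|\kappa_r^2-1|\ge\frac\eta n(a_r^2+\alpha\beta)\ge c\,\alpha(\alpha+\beta).$$
For a shrinking unit, the last inequality uses $a_r\ge\alpha/2$. For a growing unit, it uses $\beta H_r^y\ge\eta(\alpha+\beta)$. Before iteration $K$ we have $\alpha<t_r^2<1/\beta$, and the stated bound on $K$ follows.

*Step 4: the disagreement.* At iteration $K$, either a shrinking unit has $a_r\ge\delta$ or a growing unit has $b_r\ge\delta$.

In the first case, (9) gives $L\mathbf u^r=-a_r(\mathbf q^r+O(\rho+\sigma^{k_0}))$, and $\mathbf q^r\ne0$ because $H_r^x>0$.

In the second case, inner optimality gives $t_rL\check{\mathbf y}^r=-b_r(\mathbf s^r+O(\rho))$, and $\mathbf s^r\ne0$ because $H_r^y>0$.

When choosing $\rho$ and $k_0$, we also make these errors less than half the norm of every nonzero $\mathbf q^r$ and $\mathbf s^r$. This proves both lower bounds. $\square$

### S1.4 Proof of Theorem 4

Put $\gamma=\alpha\beta$ and $\tilde L=L+\beta\mu I\preceq3I$. The ridge term replaces $L$ by $\tilde L$ in the definition of $\Psi$. The proofs of Lemma 1, of (4) for $b>0$, and of Lemma 3 are unchanged.

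*Step 1: uniform bounds.* Consider $\|\bar u\|=1$, $\|\mathbf u-\mathbf 1\bar u\|\le\frac12$ and any $b>0$. The point $\mathbf y=\mathbf y(\mathbf u,b)$ satisfies $\mathbf g(\mathbf u,\mathbf y)\le\mathbf g(\mathbf u,0)$, so it is uniformly bounded. At this point let $A=\nabla_{\mathbf y}^2\mathbf g$ and $\mathbf s=\nabla_{\mathbf y}\mathbf g=-\tilde L\mathbf y/b$. Then $cI\preceq A\preceq CI$. Implicit differentiation gives
$$\mathbf d=\nabla_{\mathbf x}\mathbf g-\nabla^2_{\mathbf{xy}}\mathbf g\,(A+\tilde L/b)^{-1}\mathbf s,\qquad-b\,\partial_b\Psi=\mathbf s^\top(A+\tilde L/b)^{-1}\mathbf s.\tag{10}$$
The inverse is bounded uniformly in $b$. Hence so are the gradient and Hessian of $\Psi(\cdot,b)$. The same argument applies whenever all $\|u_i\|\in[\frac12,\frac32]$, so Lemma 3 holds with $\rho_0=\frac12$ and a single $Q$.

Let $\mathbf y^{\rm loc}=(y_i^{\rm loc}(u_i))_i$. Strong convexity gives
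$$\|\mathbf y-\mathbf y^{\rm loc}\|\le C\|\mathbf s\|\le C/b.\tag{11}$$
When $\|\mathbf u-\mathbf 1\bar u\|$ is small, the heterogeneity hypothesis and compactness give
$$c\le\|L\mathbf y^{\rm loc}\|\le\|\tilde L\mathbf y\|+2\|\mathbf y-\mathbf y^{\rm loc}\|\le(b+C)\|\mathbf s\|.$$
With (10), this yields $-b\,\partial_b\Psi\ge cb/(1+b)^3$.

*Step 2: growth of $b$.* While $a=\gamma/b$ is below a small constant, (6) implies
$$b^+-b\ge\gamma\Big(\frac{cb}{(1+b)^3}-\frac{C\gamma}b\Big).$$
For suitable constants $C_0,c_0$, the right side has a positive minimum on the interval $[C_0\sqrt\gamma,\ c_0/\gamma]$. Moreover, $b\ge C_0\sqrt\gamma$ implies $a\le\sqrt\gamma/C_0$, which is small.

Initially $b=\beta\ge C_0\sqrt\gamma$, because $\alpha\le c\beta$. So $b$ increases until it exceeds $c_0/\gamma$. One step can at most halve it, and it increases whenever it lies in the interval. Hence $b\ge c_0/(2\gamma)$ from then on. Lemma 1 and (11) give the first claim.

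*Step 3: stationarity.* Along the trajectory $F$ is bounded below, and $\|\sum_id_i\|^2\le nt^2\|\nabla F\|^2$. Writing $a_k$ for the value of $a$ at iteration $k$, (8) gives
$$\sum_ka_k\Big\|\sum_id_{i,k}\Big\|^2<\infty.$$
Since $b^+\le b(1+Qa)^2\le b+3Q\gamma$, we have $\sum_ka_k=\infty$. Thus $\liminf_k\|\sum_id_{i,k}\|=0$. By (10), (11) and the envelope theorem,
$$\sum_id_i=\nabla\Phi_{\rm pers}(\bar u)+O(1/b+a).$$
The error is eventually $O(\gamma)$, which proves the second claim.

In case 2 of Theorem 3, begin the same argument at iteration $K$. There $b\ge\delta\ge C_0\sqrt\gamma$, and the bound on $\mathbf w$ holds after enlarging $Q$. $\square$

### S1.5 Proof of Theorem 5

Use the coordinates $(\bar u,\mathbf w,t)$ of (5), with $a_r=\varepsilon\alpha/t_r^2$ and $b_r=\varepsilon\beta t_r^2$. Lemmas 1 and 2 give $F_\omega=\Phi(\bar u)+\varepsilon R+O(\varepsilon^2)$, where
$$R=\sum_r\Big[\frac\alpha{t_r^2}\Big(\tfrac12\mathbf w^{r\top}L\mathbf w^r+\langle\mathbf q^r,\mathbf w^r\rangle\Big)-\beta t_r^2H_r^y+\frac n2\Big(\omega_xt_r^2+\frac{\omega_y\|y^{*r}\|^2}{t_r^2}\Big)\Big]$$
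and $\mathbf q,H_r^y,y^*$ are evaluated at $\bar u$. The expansion is locally uniform. It also holds for the first two derivatives in $(\mathbf w,t)$, because these variables enter the $C^2$ maps of Lemma 2 only through arguments of size $O(\varepsilon)$.

At $\bar u=x^*$, with $\mathbf e=\mathbf w+L^\dagger\mathbf q$,
$$R=\sum_r\Big[\frac\alpha{2t_r^2}\mathbf e^{r\top}L\mathbf e^r+M_rt_r^2+N_rt_r^{-2}\Big].\tag{12}$$

*Part 1.* The unique minimizer of (12) is $\mathbf e=0$, $t_r^4=N_r/M_r$. Minimize $F_\omega$ over the product of a compact neighborhood of this point and a small compact neighborhood of $x^*$ in $\mathcal S$. The leading term forces $\bar u\to x^*$. Comparing values at the same $\bar u$ then forces $(\mathbf w,t)$ to converge to the minimizer of (12). For small $\varepsilon$ the minimizers are interior, so they are local minimizers of $F_\omega$.

*Part 2.* Suppose local minimizers converge to a rescaling of $\mathbf 1x^*$. Stationarity gives $L\mathbf x=O(\varepsilon)$, so $\mathbf w$ is bounded. Any limit of $(\mathbf w,t)$ satisfies the first- and second-order necessary conditions for (12). These imply
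$$\mathbf e=0,\qquad M_rt_r^2=N_rt_r^{-2},\qquad M_rt_r^2+N_rt_r^{-2}\ge0.$$
Hence all $M_r,N_r\ge0$. $\square$

### S1.6 Proof of Theorem 6

*(a)* Take a convergent sequence of minimizers. Stationarity gives $\mathbf y=\mathbf 1\bar y-\beta L^\dagger\nabla h(\mathbf y)$, so the limit has the form $\mathbf 1y$. Taylor's formula gives
$$G(\mathbf y)=h(\mathbf 1\bar y)-\tfrac\beta2\|\nabla h(\mathbf 1\bar y)\|_\dagger^2+O(\beta^2).$$
For any fixed $y'$, the competitor $\mathbf 1y'-\beta L^\dagger\nabla h(\mathbf 1y')$ has the same expansion with $y'$ in place of $\bar y$. Comparing leading terms shows that $y$ is a minimizer. If $y'$ is also a minimizer, then $h(\mathbf 1\bar y)\ge h(\mathbf 1y')$, and the next terms give $\|\nabla h(\mathbf 1y)\|_\dagger\ge\|\nabla h(\mathbf 1y')\|_\dagger$.

*(b)* Invariance gives the identity $\langle\nabla h(\mathbf y),T\mathbf y\rangle=0$. Differentiating it yields $\nabla^2h\,\mathbf v=-T\nabla h$, where $\mathbf v=T\mathbf y$. At a stationary point, $\nabla h=-L\mathbf y/\beta$. Since $T$ and $L$ commute,
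$$\beta\,\nabla^2h\,\mathbf v=L\mathbf v\ne0.\tag{13}$$
Let $\xi=(I-J)\mathbf v\ne0$. Using $LJ=0$ and (13),
$$(J\mathbf v)^\top\nabla^2G\,(J\mathbf v)=(\mathbf v-\xi)^\top\nabla^2h\,(\mathbf v-\xi)=\xi^\top\big(\nabla^2h-L/\beta\big)\xi.$$
This is negative when $\beta\nabla^2h\prec\lambda I$.

If $W=J$, then by (13) the symmetric Jacobian $J-\beta\nabla^2h$ maps $\mathbf v$ to $(2J-I)\mathbf v$, which has the same norm. Its spectral radius is therefore at least one. $\square$

## S2 Proofs of Auxiliary Lemmas

### S2.1 Proof of Lemma 1

Substitute $\hat{\mathbf y}^r=t_r\mathbf y^r$. By Assumption B, the losses at $(\mathbf x,\mathbf y)$ equal those at $(\mathbf u,\hat{\mathbf y})$. The inner penalty of unit $r$ becomes $\hat{\mathbf y}^{r\top}L\hat{\mathbf y}^r/(2\beta t_r^2)$. Its outer penalty has coefficient $t_r^2/(2\alpha)=b_r/(2\alpha\beta)$. $\square$

### S2.2 Proof of Lemma 2

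For $b\in[0,\infty)^m$, the inner solution is characterized by
$$\nabla_{\mathbf y}\mathbf g+\boldsymbol\nu=0,\qquad L\mathbf y^r=b_r\boldsymbol\nu^r,$$
where $\boldsymbol\nu$ has mean zero. Let $A=\nabla^2_{\mathbf y}\mathbf g\succ0$. A kernel vector $(\dot{\mathbf y},\dot{\boldsymbol\nu})$ of the Jacobian of this square system satisfies
$$\dot{\mathbf y}^\top A\dot{\mathbf y}+\sum_rb_r\|\dot{\boldsymbol\nu}^r\|_\dagger^2=0.$$
Hence $\dot{\mathbf y}=0$, and then $\dot{\boldsymbol\nu}=0$. The implicit function theorem gives $C^2$ dependence, including at $b_r=0$.

By the substitution in S2.1, multiplying $\mathbf u^r$ by $t$ has the same effect on $\Psi$ as multiplying $b_r$ by $t^2$. Differentiating at $t=1$ gives (4).

At $b=0$, differentiating $\sum_i\nabla_yg_i(u_i,y)=0$ gives $\nabla_{\mathbf u}\Psi=\mathbf q$. Now let $\dot{\mathbf y}=\partial_{b_r}\mathbf y$ at $(\mathbf 1x,0)$. Then $\sum_iA_i\dot y_i=0$, while $L\dot{\mathbf y}$ equals $-\mathbf s^r$ in block $r$ and zero elsewhere. Since $\sum_ip_i=0$,
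$$\partial_{b_r}\Psi=\langle\nabla_{\mathbf y}\mathbf f,\dot{\mathbf y}\rangle=\langle\mathbf p,\dot{\mathbf y}\rangle=-\langle\mathbf p^r,L^\dagger\mathbf s^r\rangle.\qquad\square$$

### S2.3 Proof of Lemma 3

By Lemma 1, the update is
$$\mathbf x^{r+}/t_r=W\mathbf u^r-a_r\mathbf d^r=\mathbf 1\bar u^r+a_r(W\mathbf w^r-\mathbf d^r).$$
For small $\delta_0$, both this point and $\mathbf u$ lie within $\rho_0$ of $\mathbf 1\bar u$.

Taking means gives $\kappa_r=\|\bar u^r-a_r\bar d^r\|$, so $|\kappa_r-1|\le Qa_r$. By (4),
$$n\langle\bar u^r,\bar d^r\rangle=2b_r\partial_{b_r}\Psi-a_r\langle\mathbf w^r,\mathbf d^r\rangle,$$
and (6) follows. Since $\mathbf w^r=t_r(I-J)\mathbf x^r/\alpha$, applying $I-J$ to the update gives (7).

With $C_1=2Q/(1-\sigma)$ and $\delta_0$ small, (7) yields
$$\|\mathbf w^{r+}\|\le(1+Q\delta_0)\tfrac{1+\sigma}2C_1\le C_1.$$
Finally, $\alpha\nabla^2F\preceq(1+\sigma+Q\delta_0)I$ on the segment from $\mathbf x$ to $\mathbf x^+$. If $Q\delta_0\le(1-\sigma)/2$, Taylor's formula gives (8). $\square$

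### S2.4 Proof of Lemma 4

The inner objective is a continuous convex function of $\mathbf y$ plus
$$\tfrac12\sum_r\mathbf y^{r\top}\Big(\mu\operatorname{diag}\big(\|u_i^r\|^2\big)_i+L/b_r\Big)\mathbf y^r,$$
with the conventions of Section 3.1 at $b_r\in\{0,\infty\}$. The form of block $r$ is positive definite if $\mathbf u^r\ne0$ and $b_r<\infty$. It is also positive definite if every $u_i^r\ne0$. At a point of $\mathcal Z$, each block meets one of these conditions, so the forms are uniformly positive definite nearby. This gives existence and uniqueness.

Let $(\mathbf u_j,b_j)\to(\mathbf u,b)\in\mathcal Z$. The convex parts are uniformly bounded on the unit ball, so they are at least $-C(1+\|\mathbf y\|)$. Comparison with $\mathbf y=0$ shows that the minimizers are bounded.

At a cluster point of these minimizers, the limiting objective is at most the lower limit of the optimal values along the subsequence. At every fixed $\mathbf y$ where the limiting objective is finite, the objective values converge. Every cluster point therefore minimizes the limiting objective and equals $\mathbf y(\mathbf u,b)$. Continuity of $\mathbf f$ completes the proof. $\square$
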